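\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cco}{\overline{\mathrm{co}}\,}

\begin{document}

\title{A Maximum Principle for Stochastic Stackelberg Differential Games with Memory and a Convex Constraint on the Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic Stackelberg differential game with random coefficients and controlled diffusion, in which the leader may react to the whole past of the state. Her strategies are G\^ateaux differentiable and Lipschitz for a prescribed seminorm on paths. Open-loop, memoryless and full-memory information correspond to three choices of the seminorm. We prove a first-order maximum principle for the leader under Lipschitz and monotonicity conditions on the follower's Hamiltonian system. The leader's control is unconstrained except in the open-loop case. With full memory, the principle involves the running maximum of her forward adjoint process. The follower's control set is any closed convex set, and his response need not be differentiable. At its kinks the adjoint relation is a convexified inclusion.

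For linear-quadratic games we remove the convexification when the leader is unconstrained and her input directions contain those of the follower. We also prove that memory strictly lowers the leader's optimal cost, for the same Lipschitz constant, in unconstrained, fully actuated games with drift control, definite state weights, definite multiplicative noise and nonzero initial state. A constrained example is solved explicitly.
\end{abstract}

\section{Introduction}

In the hierarchical model of von Stackelberg \cite{S}, one player (the leader, she) commits to a strategy and the other (the follower, he) answers it optimally. In a differential game, a solution is called global when the commitment covers the whole horizon. What the leader can achieve then depends on what her strategy is allowed to observe. Bensoussan, Chen and Sethi \cite{BCS} distinguish three information structures for global solutions of stochastic games. Besides the noise, the leader observes the initial state in the \emph{adapted open-loop} (AOL) structure, the initial and current states in the \emph{adapted closed-loop memoryless} (ACLM) structure, and the entire past of the state in the \emph{adapted closed-loop} (ACL) structure.

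Let us review the work closest to ours. For deterministic games, Papavassilopoulos and Cruz \cite{PC79} found necessary conditions for memoryless strategies by treating the derivative of the strategy as a second control. For deterministic linear-quadratic (LQ) games with memory, sufficient conditions were given in \cite{PC80} and by Ba\c{s}ar and Olsder \cite{BO}. Yong \cite{Y} studied the stochastic open-loop LQ game. Bensoussan et al.\ \cite{BCS} obtained the AOL and ACLM maximum principles for uncontrolled diffusion, and left the ACL case aside. Zhang and Zhang \cite{ZZ} extended both principles to controlled diffusion and convex control sets. They assume that the follower's response is continuously differentiable. In an LQ game this response is given by the projection onto the control set, which is not differentiable at any relative boundary point of that set.

More recently, Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"i \cite{HHHP} used stochastic targets to treat strategies that observe the state path but not the noise. They point out that the ACL structure was introduced but not studied in \cite{BCS}. They also solve an example in which ACL strategies, with no bound on their sensitivity, attain the first-best value. L\"u, Ma and Wang \cite{LMW} study closed-loop equilibria of LQ games, which is a different solution concept. We know of no maximum principle for the ACL structure.

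Here we keep the bound $K$ on the sensitivity of the strategy that is imposed in \cite{ZZ}, but measure it on paths. Our contributions are the following.

\begin{itemize}
\item Theorem \ref{main} extends the first-order conditions of \cite[Proposition 2.1 and Theorem 2.1]{ZZ} to every information structure described by a causal seminorm, including ACL. It requires the Lipschitz and monotonicity assumptions (A1)--(A3), and an unconstrained leader when feedback is allowed. In the ACL case, the incentive given by an optimal strategy is concentrated on the past times at which the leader's forward adjoint process had its largest norm (Corollary \ref{cor}).

\item The follower's response is only assumed to be Lipschitz, so in the LQ case every closed convex constraint on him is covered. At kinks the adjoint relation is convexified. Under a range condition, Theorem \ref{exact} gives an exact LQ adjoint equation with a Clarke Jacobian of the projection.

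\item The extension changes the answer. For the LQ model of \cite{BCS}, under nondegeneracy assumptions, the leader's ACL value is strictly smaller than her ACLM value for every $K>0$ (Theorem \ref{gap}). Neither value is assumed to be attained.
\end{itemize}

Several tools are borrowed. The passage to a tangent affine strategy comes from \cite{PC79,BCS}, and the monotonicity method from Hu and Peng \cite{HP}. Exact penalization and Ekeland's principle are standard in nonsmooth control \cite{C}. Mezerdi \cite{Me} combined the latter with smoothing for diffusions with nonsmooth drift.

Section \ref{sec2} formulates the game and proves the maximum principle. Section \ref{sec3} treats LQ games and solves an example. Section \ref{sec4} lists what remains open. Two auxiliary lemmas and the well-posedness proof are in the Appendix.

\section{Preliminaries and the maximum principle}\label{sec2}

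Let $W$ be a one-dimensional Brownian motion on $(\Omega,\mathcal F,P)$, with augmented natural filtration $\{\mathcal F_t\}_{t\le T}$. We write $\MM$ for the square integrable progressively measurable processes with values in any Euclidean space, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $\mathcal S^2$ for the continuous adapted processes with square integrable supremum. The terms ``a.e.'' and ``in measure'' refer to $\dd t\otimes\dd P$, and $M$ denotes a constant that may change from line to line. For $z\in\mathcal C=C([0,T];\R^n)$ put
\[
|z|_t=\max_{s\le t}|z(s)|.
\]

The leader's control $u$ and the follower's control $v$ take values in nonempty closed convex sets $\Gamma_1\subset\R^{m_1}$ and $\Gamma_2\subset\R^{m_2}$. The state and the costs are
\begin{gather}
\dd x=b(t,x,u,v)\,\dd t+\sigma(t,x,u,v)\,\dd W,\qquad x(0)=x_0,\label{sde}\\
\mathcal J_i=\E\Big[\int_0^T l_i(t,x,u,v)\,\dd t+\Phi_i(x(T))\Big],\qquad i=1,2.\notag
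\end{gather}
The leader minimizes $\mathcal J_1$ and the follower minimizes $\mathcal J_2$. Set $\Sigma=(b,\sigma)$.

\begin{description}
\item[(A1)] $\Sigma$ and $l_i$ are progressively measurable, and $\Phi_i$ is $\mathcal F_T$-measurable. $\Sigma$ is $C^1$ in $(x,u,v)$ with uniformly bounded derivative. The gradients of $l_i$ and $\Phi_i$ exist and are uniformly Lipschitz, and $\Phi_2$ is $C^2$. At the origin, $l_i,\Phi_i$ are integrable and $\Sigma,\nabla l_i,\nabla\Phi_i$ are square integrable.
\end{description}

\subsection{Information structures}

Fix $K>0$. An \emph{information structure} is a family of seminorms $\rho_t$ on $\mathcal C$, Borel in $t$, such that $\rho_t(z)\le K|z|_t$. The main examples are
\begin{equation}\label{three}
\text{AOL: }\rho_t(z)=0,\qquad \text{ACLM: }\rho_t(z)=K|z(t)|,\qquad \text{ACL: }\rho_t(z)=K|z|_t .
\end{equation}
Delayed observation, sampled observation and fading memory also fit this definition.

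A \emph{strategy} is a map $\uu:\Omega\times[0,T]\times\mathcal C\to\Gamma_1$ such that $\uu(\cdot,z)\in\MM$ for each $z$ and
\[
|\uu(t,z)-\uu(t,z')|\le\rho_t(z-z').
\]
It is thus nonanticipative. Let $\mathcal U$ be the set of strategies that are G\^ateaux differentiable in $z$. The follower moves second, so it suffices to let him choose a process in $\mathcal V=\{v\in\MM:v\in\Gamma_2\text{ a.e.}\}$. For each strategy and each $v\in\MM$, equation (\ref{sde}) with $u(t)=\uu(t,x)$ has a unique solution in $\mathcal S^2$.

Let $\mathcal L$ be the convex set of families of linear maps $L_t(\omega):\mathcal C\to\R^{m_1}$ such that $L_tz$ is progressively measurable and $|L_tz|\le\rho_t(z)$ for each $z$. Families that agree a.e.\ are identified. An \emph{affine strategy} has the form $a(t)+L_tz$, with $L\in\mathcal L$ and a $\Gamma_1$-valued $a\in\MM$. The next assumption makes these strategies admissible.

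\begin{description}
\item[(A0)] Either $\rho\equiv0$ or $\Gamma_1=\R^{m_1}$.
\end{description}

This restriction is implicit in \cite[Theorem 2.1]{ZZ}, which compares the optimum with all affine strategies and minimizes over $\R^{m_1}$.

\subsection{The follower's problem}

Let $\HH$ be the space of $\R^n\times\R^n$-valued processes in $\MM$. For $\xi=(\alpha,\beta)\in\HH$ put $\I\xi=\int_0^\cdot\alpha\,\dd t+\int_0^\cdot\beta\,\dd W$. The map $\I:\HH\to\mathcal S^2$ is bounded and injective. Given $L\in\mathcal L$, $f,g\in\MM$ and $\eta\in L^2(\mathcal F_T)$, the Riesz theorem defines $(p,q)=\B_L(f,g,\eta)\in\HH$ by
\begin{equation}\label{B}
\big(\B_L(f,g,\eta),\xi\big)=(f,\I\xi)+(g,L\I\xi)+\E\ip{\eta}{\I\xi(T)},\qquad\xi\in\HH .
\end{equation}
The linear operators $\B_L$ are bounded uniformly in $L$. If $L_tz=u_2(t)z(t)$, It\^o's formula shows that $(p,q)$ is the solution of the backward stochastic differential equation (BSDE)
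\begin{equation}\label{bsde}
-\dd p=(f+u_2^\top g)\,\dd t-q\,\dd W,\qquad p(T)=\eta .
\end{equation}
For general $L$, each $L_t$ is a measure on $[0,t]$. The term that replaces $u_2^\top g\,\dd t$ then involves future values of $g$ and can be singular in time. Formula (\ref{B}) is the weak form of that equation, and it is the only form we need.

Write $y=(p_2,q_2)$ and
\[
\mathcal H_2(t,x,u,v,y)=\ip{y}{\Sigma(t,x,u,v)}+l_2(t,x,u,v).
\]

\begin{lemma}\label{grad}
Assume (A1). Let $\uu\in\mathcal U$ and $v\in\MM$ have state $x$, and put $u(t)=\uu(t,x)$ and $L_t=D\uu(t,x)$. Then $L\in\mathcal L$, and the equation
\[
y=\B_L\big(\partial_x\mathcal H_2,\partial_u\mathcal H_2,\nabla\Phi_2(x(T))\big),
\]
with $\mathcal H_2$ evaluated at $(t,x,u,v,y)$, has a unique solution $y\in\HH$. The G\^ateaux gradient of $\mathcal J_2(\uu,\cdot)$ at $v$ is $\partial_v\mathcal H_2(t,x,u,v,y)$.
\end{lemma}

\begin{proof}
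Since $L$ is a limit of difference quotients, it belongs to $\mathcal L$. The operator $\mathcal N\xi=\xi-\Sigma_x\I\xi-\Sigma_uL\I\xi$ is invertible on $\HH$, because inverting it amounts to solving a linear SDE with bounded nonanticipative coefficients. For $h\in\MM$ put $X=\I\mathcal N^{-1}\Sigma_vh$. By dominated convergence, $x+\varepsilon X$ solves the state equation for $v+\varepsilon h$ up to an error $o(\varepsilon)$ in $\HH$. By Gronwall's inequality, $X$ is the derivative of the state in $\mathcal S^2$.

Put $y_0=\B_L(\partial_xl_2,\partial_ul_2,\nabla\Phi_2(x(T)))$. The derivative of the cost is $(y_0,\mathcal N^{-1}\Sigma_vh)+(\partial_vl_2,h)$. The equation for $y$ reads $\mathcal N^*y=y_0$, and both claims follow.
\end{proof}

Let $\theta=(x,u,y)$. A prefix $\delta$ denotes the difference of two values.

\begin{description}
\item[(A2)] $\mathcal H_2(t,x,u,\cdot,y)$ has a unique minimizer $v^*(t,\theta)$ on $\Gamma_2$. Let $\hat\Sigma,f,g,\hat l_1$ be the functions of $(t,\theta)$ obtained by evaluating $\Sigma,\partial_x\mathcal H_2,\partial_u\mathcal H_2,l_1$ at $v=v^*(t,\theta)$. The map $G=(\hat\Sigma,f,g,v^*)$ is uniformly Lipschitz in $\theta$, and $G(\cdot,\theta)\in\MM$ for each $\theta$.

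\item[(A3)] There is $c_0>0$ such that, for any two processes $\theta,\theta'\in\MM$ with $x,x'\in\mathcal S^2$ and $|\delta u(t)|\le\rho_t(\delta x)$ a.e.,
\[
(\delta f,\delta x)+(\delta g,\delta u)-(\delta\hat\Sigma,\delta y)+\E\ip{\delta\nabla\Phi_2(x(T))}{\delta x(T)}\ \ge\ c_0\|\delta v^*\|^2 .
\]
\end{description}

\begin{remark}\label{rem}
In the AOL and ACLM cases we have $\delta u=u_2\delta x$ for a matrix $u_2$ that is, respectively, zero or of norm at most $K$. The condition of Hu and Peng \cite{HP} adopted in \cite{ZZ}, with constants uniform in the strategy, bounds the left side of (A3) below by a multiple of $\|\delta x\|^2+\|\delta y\|^2$. It therefore implies (A3).

Next, suppose that (A1) holds, that $\Sigma$ is affine, and that $\Phi_2$ and $l_2-\frac{c_0}2|v|^2$ are convex. Then (A2) and (A3) hold for every $\rho$ and every $\Gamma_2$. Indeed, the variational inequalities for $v^*$ give $\ip{\Sigma_v^\top\delta y+\delta\partial_vl_2}{\delta v^*}\le0$. This makes $v^*$ Lipschitz, and bounds the integrand in (A3) below by $\ip{\delta\nabla l_2}{(\delta x,\delta u,\delta v^*)}\ge c_0|\delta v^*|^2$.
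\end{remark}

The follower's Hamiltonian system against $\uu\in\mathcal U$ is
\begin{equation}\label{ham}
\left\{\begin{aligned}
&x=x_0+\I\hat\Sigma(\cdot,\theta),\qquad u(t)=\uu(t,x),\qquad L_t=D\uu(t,x),\\
&y=\B_L\big(f(\cdot,\theta),g(\cdot,\theta),\nabla\Phi_2(x(T))\big).
\end{aligned}\right.
\end{equation}
If $\mathcal H_2$ is convex in $v$, every best response yields a solution of (\ref{ham}), by Lemma \ref{grad}.

For $Z=(\xi,y)\in\HH^2$, a $\Gamma_1$-valued $u\in\MM$ and $L\in\mathcal L$, we always write $x=x_0+\I\xi$ and $\theta=(x,u,y)$. Define the residual
\[
\mathcal R(Z,u,L)=\Big(\B_L\big(f(\cdot,\theta),g(\cdot,\theta),\nabla\Phi_2(x(T))\big)-y,\ \ \xi-\hat\Sigma(\cdot,\theta)\Big)\in\HH^2 .
\]

\begin{proposition}\label{wp}
Assume (A0)--(A3). For each affine strategy $a+Lz$, system (\ref{ham}) has a unique solution $Z^{a,L}\in\HH^2$. With $M$ independent of $(a,L)$,
\begin{equation}\label{err}
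\|Z-Z^{a,L}\|\le M\,\|\mathcal R(Z,a+Lx,L)\|\qquad\text{for all }Z\in\HH^2 .
\end{equation}
\end{proposition}

The proof is given in Appendix \ref{appB}.

\subsection{The leader's problem}

Following \cite{BCS,ZZ}, we take (\ref{ham}) as the leader's state equation.

\medskip\noindent\textbf{Problem (L).} Minimize
\[
J(Z,u)=\E\Big[\int_0^T\hat l_1(t,\theta)\,\dd t+\Phi_1(x(T))\Big]
\]
over all $\uu\in\mathcal U$ and all corresponding solutions $\theta$ of (\ref{ham}).
\medskip

Call a triple $(Z,u,L)$ \emph{feasible} if its residual vanishes. Each solution of (\ref{ham}) gives a feasible triple. Conversely, a feasible triple solves (\ref{ham}) for the affine strategy $u(t)+L_t(z-x)$. So Problem (L) is the minimization of $J$ over feasible triples.

A \emph{Stackelberg solution} is a pair $(\uu,v)$ that minimizes $\mathcal J_1$ among all pairs in which $v$ is a best response to $\uu$. Suppose that $\mathcal H_2$ is convex in $v$ and that every affine strategy has a best response. By Proposition \ref{wp}, every feasible triple then comes from a best response. Hence every Stackelberg solution with $\uu\in\mathcal U$ solves Problem (L). This applies to the convex games of Remark \ref{rem}.

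For $\lambda=(p_1,q_1,\chi,\psi)\in\R^{3n+m_1}$, the leader's Hamiltonian is
\[
\mathcal H_1(t,\theta;\lambda)=\ip{(p_1,q_1)}{\hat\Sigma(t,\theta)}-\ip{\chi}{f(t,\theta)}-\ip{\psi}{g(t,\theta)}+\hat l_1(t,\theta).
\]
Let $\partial_\theta$ denote Clarke's generalized gradient, that is, the convex hull of the limits of gradients at nearby points. Its elements are written $\zeta=(\zeta_x,\zeta_u,\zeta_p,\zeta_q)$. Along a trajectory $\bar\theta=(\bar x,\bar u,\bar y)$ put
\[
\Xi(t)=\big\{(\lambda,\zeta):\ \zeta\in\partial_\theta\mathcal H_1(t,\bar\theta(t);\lambda),\ \ \ip{\zeta_u}{w-\bar u(t)}\ge0\ \text{ for all }w\in\Gamma_1\big\}.
\]

\begin{theorem}\label{main}
Let $\rho$ be any information structure, and assume (A0)--(A3). Let $(\uu^*,\bar\theta)$ solve Problem (L). Put $\bar L_t=D\uu^*(t,\bar x)$ and $\bar g(t)=g(t,\bar\theta(t))$. Then there are $\chi,p_1\in\mathcal S^2$ and $q_1,\zeta\in\MM$ such that
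\begin{equation}\label{adj}
\left\{\begin{aligned}
\dd\chi&=-\zeta_p\,\dd t-\zeta_q\,\dd W,&\chi(0)&=0,\\
-\dd p_1&=\zeta_x\,\dd t-q_1\,\dd W,&p_1(T)&=\nabla\Phi_1(\bar x(T))-\nabla^2\Phi_2(\bar x(T))\chi(T),
\end{aligned}\right.
\end{equation}
and, with $\lambda(t)=(p_1(t),q_1(t),\chi(t),\bar L_t\chi)$,
\begin{gather}
\ip{\bar g(t)}{\bar L_t\chi}=|\bar g(t)|\,\rho_t(\chi)\quad\text{a.e.},\label{max}\\
(\lambda(t),\zeta(t))\in\cco\Xi(t)\quad\text{a.e.}\label{inc}
\end{gather}
In particular, a.e.\ $\ip{\zeta_u}{w-\bar u}\ge0$ for all $w\in\Gamma_1$. Moreover, $\zeta=\nabla_\theta\mathcal H_1(t,\bar\theta;\lambda)$ at almost every $(t,\omega)$ for which $G(t,\cdot)$ is $C^1$ near $\bar\theta(t)$.
\end{theorem}

Condition (\ref{max}) says that $\bar L_t$ minimizes the Hamiltonian among all linear maps dominated by $\rho_t$. It holds in this form even at kinks.

We first construct approximate multipliers along minimizing sequences, since this version is needed in Section \ref{sec3}. A superscript $\varepsilon$ on $G$, $\hat l_1$ or $\mathcal H_1$ denotes convolution in $\theta$ with a smooth even probability density supported in the ball of radius $\varepsilon$. The Euclidean projection onto $\Gamma_1$ is $\mathbf P_{\Gamma_1}$. Triples carry the complete metric
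\[
d=\|Z-Z'\|+\|u-u'\|+\operatorname*{ess\,sup}_{t,\omega}\|L_t-L_t'\|_{\mathrm{op}} .
\]

\begin{lemma}\label{key}
Assume (A0)--(A3), and let $V$ be the infimum in Problem (L). Let $(\bar Z_j,\bar u_j,\bar L_j)$ be feasible triples such that $(\bar Z_j,\bar u_j)$ is bounded and $J(\bar Z_j,\bar u_j)\to V$. Then there are $\varepsilon_j\to0$, triples $(Z_j,u_j,L_j)$ whose distance to the given ones tends to $0$, and a bounded sequence $(\kappa_j,\pi_j)\in\HH^2$ with the following property. Put
\[
\chi_j=\I\kappa_j,\quad\lambda_j=(\pi_j,\chi_j,L_j\chi_j),\quad\zeta^j=\nabla_\theta\mathcal H_1^{\varepsilon_j}(\cdot,\theta_j;\lambda_j),\quad\bar g_j=g(\cdot,\bar\theta_j).
\]
Then $\zeta^j$ is bounded in $\MM$, and
\begin{gather}
\|\kappa_j+(\zeta^j_p,\zeta^j_q)\|\to0,\label{k1}\\
\big\|\pi_j-\B_0\big(\zeta^j_x,\,0,\,\nabla\Phi_1(x_j(T))-\nabla^2\Phi_2(x_j(T))\chi_j(T)\big)\big\|\to0,\label{k2}\\
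\|\mathbf P_{\Gamma_1}(u_j-\zeta^j_u)-u_j\|\to0,\label{k3}\\
\E\int_0^T\big(|\bar g_j|\,\rho_t(\chi_j)-\ip{\bar g_j}{\bar L_j\chi_j}\big)\,\dd t\to0.\label{k4}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: exact penalty.} Let $\mathcal D$ be the set of all triples with $\|(Z,u)\|\le1+\sup_j\|(\bar Z_j,\bar u_j)\|$. By (A1) and (A2), there is $\gamma\in\MM$, $\gamma\ge1$, such that
\begin{equation}\label{lip}
|\hat l_1(t,\theta)-\hat l_1(t,\theta')|\le M(\gamma(t)+|\theta|+|\theta'|)\,|\theta-\theta'|.
\end{equation}
Thus $J$ is Lipschitz on bounded sets. Also, $\mathcal R$ is bounded on $\mathcal D$.

Given a triple in $\mathcal D$, apply (\ref{err}) with $a=u-Lx$, which is admissible by (A0). We obtain a feasible triple $(Z',a+Lx',L)$ at distance at most $M\|\mathcal R(Z,u,L)\|$ from the given one. Hence there is a constant $N$ such that
\begin{equation}\label{pen}
J+N\|\mathcal R\|\ge V\quad\text{on }\mathcal D .
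\end{equation}

\emph{Step 2: smoothing.} Define $J^\varepsilon$ and $\mathcal R^\varepsilon$ by using $\hat l_1^\varepsilon$ and $G^\varepsilon$, and put
\[
F_\varepsilon=J^\varepsilon+N\big(\|\mathcal R^\varepsilon\|^2+\varepsilon^2\big)^{1/2}.
\]
This function is continuous on $\mathcal D$. For $\varepsilon\le1$ it differs from the left side of (\ref{pen}) by at most $M\varepsilon$. Take $\varepsilon_j=J(\bar Z_j,\bar u_j)-V+1/j$, with $j$ large. The $j$th given triple minimizes $F_{\varepsilon_j}$ on $\mathcal D$ up to $M\varepsilon_j$.

Ekeland's principle \cite{E} states that if a continuous function $F$ on a complete metric space satisfies $F(w)\le\inf F+rs$ with $r,s>0$, then some $w'$ with $d(w,w')\le r$ minimizes $F+s\,d(\cdot,w')$. We obtain a triple $(Z_j,u_j,L_j)$, within $\sqrt{\varepsilon_j}$ of the given one, that minimizes $F_{\varepsilon_j}+M\sqrt{\varepsilon_j}\,d(\cdot,(Z_j,u_j,L_j))$. For large $j$ the norm constraint in $\mathcal D$ is inactive there.

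\emph{Step 3: differentiation.} At this triple, set
\[
(\kappa_j,\pi_j)=-N\mathcal R^{\varepsilon_j}\big(\|\mathcal R^{\varepsilon_j}\|^2+\varepsilon_j^2\big)^{-1/2}.
\]
Its norm is at most $N$. By (\ref{lip}), $|\zeta^j|\le M(|\lambda_j|+\gamma+|\theta_j|)$, so $\zeta^j$ is bounded.

By dominated convergence, $J^\varepsilon$ and $\mathcal R^\varepsilon$ are G\^ateaux differentiable in $(Z,u)$. Moreover $\mathcal R^\varepsilon$ is affine in $L$. The partial directional derivatives of $F_{\varepsilon_j}$ at our triple are therefore those of $J^{\varepsilon_j}-((\kappa_j,\pi_j),\mathcal R^{\varepsilon_j})$. By (\ref{B}), the latter function equals
\[
\E\Big[\int_0^T\mathcal H_1^{\varepsilon_j}(t,\theta;\pi_j,\chi_j,L\chi_j)\,\dd t+\Phi_1(x(T))-\ip{\chi_j(T)}{\nabla\Phi_2(x(T))}\Big]+(\kappa_j,y)-(\pi_j,\xi).
\]
Varying $y$ gives (\ref{k1}), and varying $\xi$ gives (\ref{k2}). Moving $u_j$ towards $\tilde u=\mathbf P_{\Gamma_1}(u_j-\zeta_u^j)$ gives
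\[
\|\tilde u-u_j\|^2\le-(\zeta^j_u,\tilde u-u_j)\le M\sqrt{\varepsilon_j}\,\|\tilde u-u_j\|,
\]
which proves (\ref{k3}).

Finally, put $g_j=g^{\varepsilon_j}(\cdot,\theta_j)$ and move $L_j$ towards any $L\in\mathcal L$. This gives $(g_j,(L-L_j)\chi_j)\le2KM\sqrt{\varepsilon_j}$. By Lemma \ref{hb}, we may choose $L$ with $\ip{g_j}{L\chi_j}=|g_j|\rho_t(\chi_j)$. Since $\|g_j-\bar g_j\|\to0$ and $L_j-\bar L_j\to0$ uniformly, (\ref{k4}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{key} to the constant sequence given by the optimum. Along a subsequence, $(\kappa_j,\pi_j,\zeta^j)$ converges weakly to some $(\kappa,\pi,\zeta)$, $\theta_j\to\bar\theta$ a.e., and the process in (\ref{k3}) tends to $0$ a.e. Put $\chi=\I\kappa$ and $(p_1,q_1)=\pi$. Then $\lambda_j\to\lambda$ and $\chi_j(T)\to\chi(T)$ weakly.

The matrices $\nabla^2\Phi_2(x_j(T))$ are uniformly bounded and converge in probability. Their products with $\chi_j(T)$ therefore converge weakly to $\nabla^2\Phi_2(\bar x(T))\chi(T)$. Taking weak limits in (\ref{k1}) and (\ref{k2}), and using (\ref{bsde}), we obtain (\ref{adj}).

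The integral in (\ref{k4}) is now a fixed convex continuous function of $\kappa_j$. It is weakly lower semicontinuous and its integrand is nonnegative. This proves (\ref{max}).

Fix $(t,\omega)$ outside a null set, and let $(\lambda^0,\zeta^0)$ be a cluster point of $(\lambda_j,\zeta^j)(t,\omega)$. Since $\nabla G^\varepsilon$ is uniformly bounded, $\zeta^0$ is also a cluster point of $\nabla_\theta\mathcal H_1^{\varepsilon_j}(t,\theta_j;\lambda^0)$. This vector is an average of gradients of $\mathcal H_1(t,\cdot\,;\lambda^0)$ at points within $\varepsilon_j+|\theta_j-\bar\theta|$ of $\bar\theta$. Hence $\zeta^0\in\partial_\theta\mathcal H_1(t,\bar\theta;\lambda^0)$. Also $\mathbf P_{\Gamma_1}(\bar u-\zeta^0_u)=\bar u$. So every cluster point lies in $\Xi(t)$, and Lemma \ref{weak} gives (\ref{inc}).

The inequality for $\zeta_u$ is preserved by closed convex hulls. Where $G$ is $C^1$ near $\bar\theta(t)$, the generalized gradient is a single vector that is affine in $\lambda$. There $\Xi(t)$ is closed and convex, which proves the last assertion.
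\end{proof}

\begin{corollary}\label{cor}
In the ACL case of Theorem \ref{main}, a.e.\ on $\{\bar g\ne0\}$,
\[
\bar L_t\chi=K\,\frac{\bar g(t)}{|\bar g(t)|}\,\max_{s\le t}|\chi(s)|.
\]
If also $|\chi|_t>0$, there is a probability measure $\nu_t$ on $\{s\le t:|\chi(s)|=|\chi|_t\}$ such that
\[
\ip{\bar g(t)}{D\uu^*(t,\bar x)z}=K|\bar g(t)|\int\Big\langle\frac{\chi(s)}{|\chi(s)|},z(s)\Big\rangle\,\nu_t(\dd s),\qquad z\in\mathcal C .
\]
\end{corollary}

\begin{proof}
The first formula follows from (\ref{max}) and $|\bar L_t\chi|\le K|\chi|_t$. By the Riesz theorem, $\ip{\bar g}{\bar L_tz}=K|\bar g|\int\ip{e(s)}{z(s)}\nu_t(\dd s)$, where $|e|=1$ and $\nu_t$ is a positive measure on $[0,t]$ of mass at most $1$. Now (\ref{max}) forces the mass to be $1$ and $\ip{e(s)}{\chi(s)}=|\chi|_t$ for $\nu_t$-almost every $s$.
\end{proof}

The vector $\bar g$ is the follower's marginal cost of the leader's action. When $|\chi|$ has a single maximizer on $[0,t]$, the corollary says that the leader's marginal incentive at time $t$ is based on a single past state.

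\begin{remark}
In the ACLM case $\bar L_tz=\partial_x\uu^*\,z(t)$, and (\ref{max}) becomes $\ip{\bar g}{\partial_x\uu^*\chi}=K|\bar g||\chi|$. If $G$ is $C^1$, we recover the adjoint system and the first-order conditions of \cite[Theorem 2.1]{ZZ}, with the sign of $\dd p_1$ as in \cite{BCS}. The choice $\rho\equiv0$ does the same for \cite[Proposition 2.1]{ZZ}. Those results are phrased as a global minimization of the Hamiltonian. For LQ games this is equivalent to the first-order conditions. We do not assert it in general, since with controlled diffusion a global condition ordinarily involves a second adjoint process \cite{P}.
\end{remark}

\section{Application to linear-quadratic games}\label{sec3}

Consider
\begin{gather*}
\dd x=(Ax+B_1u+B_2v)\,\dd t+(Cx+D_1u+D_2v)\,\dd W,\\
\mathcal J_1=\tfrac12\E\Big[\int_0^T\big(\ip{Q_1x}{x}+\ip{R_1u}{u}\big)\dd t+\ip{\Phi_1x(T)}{x(T)}\Big],\\
\mathcal J_2=\tfrac12\E\Big[\int_0^T\big(\ip{Q_2x}{x}+\ip{R_2v}{v}\big)\dd t+\ip{\Phi_2x(T)}{x(T)}\Big].
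\end{gather*}
Throughout this section we assume (A0) and the following.

\begin{description}
\item[(H)] The coefficients are bounded and progressively measurable, and the matrices $\Phi_i$ are bounded and $\mathcal F_T$-measurable. The weights are symmetric, $Q_i,\Phi_i\ge0$, and $R_i$ is uniformly positive definite.
\end{description}

Let $\varphi(t,w)$ be the projection of $-R_2^{-1}w$ onto $\Gamma_2$ for the norm $|R_2^{1/2}\cdot|$. Then
\[
v^*=\varphi(t,B_2^\top p_2+D_2^\top q_2),\qquad f=A^\top p_2+C^\top q_2+Q_2x,\qquad g=B_1^\top p_2+D_1^\top q_2 .
\]
By Remark \ref{rem}, (A1)--(A3) hold for all $\rho$ and $\Gamma_2$. Against an affine strategy, $\mathcal J_2$ is strongly convex in $v$, with a modulus that does not depend on the strategy. The best response therefore exists, is unique, and is given by (\ref{ham}).

Let $V_\rho$ be the infimum of $\mathcal J_1(\uu,v)$ over all strategies $\uu$, differentiable or not, and all best responses $v$ to $\uu$. We first show that the restriction to $\mathcal U$ does not change this value.

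\begin{proposition}\label{aff}
$V_\rho$ equals the infimum over affine strategies, and hence the infimum in Problem (L).
\end{proposition}

\begin{proof}
Let $v$ be a best response to $\uu$. We smooth $\uu$ by a standard infinite convolution. Take a dense sequence $(z_i)$ in the unit ball of $\mathcal C$. On an auxiliary space, take independent variables $r_i$ with a common smooth density supported in $[-1,1]$. Let $\uu^\varepsilon(t,z)$ be the mean of $\uu(t,z+\varepsilon\sum_{i\ge1}2^{-i}r_iz_i)$.

Then $\uu^\varepsilon$ is a strategy and $|\uu^\varepsilon-\uu|\le K\varepsilon$. It is smooth along the span of any finite set of the $z_i$. Since it is Lipschitz and these spans have dense union, it is G\^ateaux differentiable.

On the unit ball around $v$, the costs against $\uu^\varepsilon$ and against $\uu$ differ by at most $M\varepsilon$. Ekeland's principle gives $v_\varepsilon\in\mathcal V$ with $\|v_\varepsilon-v\|\le\sqrt\varepsilon$ and
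\[
\big(\nabla_v\mathcal J_2(\uu^\varepsilon,v_\varepsilon),v'-v_\varepsilon\big)\ge-M\sqrt\varepsilon\,\|v'-v_\varepsilon\|,\qquad v'\in\mathcal V .
\]
Replace $\uu^\varepsilon$ by its tangent affine strategy at the state generated by $v_\varepsilon$. The costs at $v_\varepsilon$ do not change, and by Lemma \ref{grad} neither does the gradient. By strong convexity, the best response to this affine strategy is within $M\sqrt\varepsilon$ of $v_\varepsilon$. The leader's resulting cost thus tends to $\mathcal J_1(\uu,v)$ as $\varepsilon\to0$.
\end{proof}

\subsection{Arbitrary convex constraints}

Write $\partial\varphi$ for Clarke's generalized Jacobian of $\varphi(t,\cdot)$.

\begin{theorem}\label{exact}
Let $\Gamma_1=\R^{m_1}$, and let $\rho$ and the closed convex set $\Gamma_2$ be arbitrary. Suppose that
\begin{equation}\label{range}
\operatorname{range}\binom{B_2}{D_2}\subset\operatorname{range}\binom{B_1}{D_1}\quad\text{a.e.}
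\end{equation}
Consider a Stackelberg solution with $\uu^*\in\mathcal U$ and trajectory $(\bar x,\bar u,\bar p_2,\bar q_2)$. Then there are $\chi,p_1\in\mathcal S^2$, $q_1\in\MM$ and a progressively measurable $\Pi(t)\in\partial\varphi(t,B_2^\top\bar p_2+D_2^\top\bar q_2)$ such that (\ref{max}) holds and, with $r=B_2^\top p_1+D_2^\top q_1$,
\[
\left\{\begin{aligned}
\dd\chi&=(A\chi+B_1\bar L_t\chi-B_2\Pi^\top r)\,\dd t+(C\chi+D_1\bar L_t\chi-D_2\Pi^\top r)\,\dd W,\\
-\dd p_1&=(A^\top p_1+C^\top q_1+Q_1\bar x-Q_2\chi)\,\dd t-q_1\,\dd W,\\
\chi(0)&=0,\qquad p_1(T)=\Phi_1\bar x(T)-\Phi_2\chi(T),\\
\bar u&=-R_1^{-1}(B_1^\top p_1+D_1^\top q_1).
\end{aligned}\right.
\]
\end{theorem}

\begin{proof}
The only nonsmooth term in $\mathcal H_1$ is $\ip{r}{\varphi(t,B_2^\top p_2+D_2^\top q_2)}$. We use two rules of Clarke's calculus \cite[Chapter 2]{C}. First, $\partial\ip{r}{\varphi}=(\partial\varphi)^\top r$. Second, $\partial(h\circ E)\subset E^\top\partial h$ for a Lipschitz function $h$ and a linear map $E$. They show that each $(\lambda,\zeta)\in\Xi(t)$ satisfies
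\begin{equation}\label{rel}
\begin{aligned}
\zeta_x&=A^\top p_1+C^\top q_1+Q_1\bar x-Q_2\chi,&\qquad\zeta_u&=B_1^\top p_1+D_1^\top q_1+R_1\bar u=0,\\
\zeta_p&=B_2\Pi^\top r-A\chi-B_1\psi,&\zeta_q&=D_2\Pi^\top r-C\chi-D_1\psi
\end{aligned}
\end{equation}
for some $\Pi$ in the compact convex set $\partial\varphi(t,B_2^\top\bar p_2+D_2^\top\bar q_2)$.

By (\ref{range}), $r$ is a linear function of $B_1^\top p_1+D_1^\top q_1$, which equals $-R_1\bar u$. So $r$ has the same value for all solutions of (\ref{rel}). The solutions $(\lambda,\zeta)$ therefore form the sum of an affine space and a compact convex set. This sum is closed and convex, so it contains $\cco\Xi(t)$. Now apply Theorem \ref{main} and choose $\Pi$ by measurable selection.
\end{proof}

Condition (\ref{range}) holds, for instance, when $D_1=D_2=0$ and $B_1$ is onto.

\subsection{The value of memory}

Let $V_{\rm ACLM}$ and $V_{\rm ACL}$ be the values for the last two structures in (\ref{three}), with the same $K$.

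\begin{theorem}\label{gap}
Let $\Gamma_i=\R^{m_i}$, $D_1=D_2=0$ and $x_0\ne0$. Suppose that, for some $c>0$, a.e.,
\[
B_iB_i^\top\ge cI,\qquad Q_i\ge cI\quad(i=1,2),\qquad|\ip{Cw}{w}|\ge c|w|^2\quad(w\in\R^n).
\]
Then $V_{\rm ACL}<V_{\rm ACLM}$ for every $K>0$.
\end{theorem}

\begin{proof}
Clearly $V_{\rm ACL}\le V_{\rm ACLM}$. Suppose that equality holds. By Proposition \ref{aff}, there is a sequence of memoryless affine strategies $a_j+\bar L_jz$ that is minimizing for the ACL problem. Their outcomes $\bar x_j,\bar u_j$ are bounded in $\MM$, because $Q_1$ and $R_1$ are uniformly positive. Hence $a_j$ is bounded. By (\ref{err}) with $Z=0$, so is $\bar Z_j=(\bar\xi_j,\bar y_j)$.

Apply Lemma \ref{key} in the ACL structure. Since $\mathcal H_1$ is quadratic in $\theta$, smoothing does not change its gradient. Write $\kappa_j=(\alpha_j,\beta_j)$ and $\pi_j=(p_{1,j},q_{1,j})$. Put $\Lambda_i=B_iR_i^{-1}B_i^\top$; these matrices have bounded inverses. From (\ref{k1}) and (\ref{k3}), with errors that tend to $0$ in $\MM$,
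\begin{equation}\label{g1}
\alpha_j=A\chi_j+B_1\bar L_j\chi_j+\Lambda_2p_{1,j}+o(1),\quad\beta_j=C\chi_j+o(1),\quad B_1\bar u_j=-\Lambda_1p_{1,j}+o(1).
\end{equation}
Since $|\bar L_j\chi_j|\le K|\chi_j(t)|$ and $|\bar g_j|\ge\sqrt c\,|\bar p_{2,j}|$, (\ref{k4}) gives
\begin{equation}\label{g2}
\E\int_0^T|\bar p_{2,j}(t)|\,\big(|\chi_j|_t-|\chi_j(t)|\big)\,\dd t\to0 .
\end{equation}

\emph{Step 1: $\bar p_{2,j}$ is small once $\chi_j$ has left the origin.} Put $Y_j(t)=|\chi_j|_t^2-|\chi_j(t)|^2\ge0$. For $\eta>0$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=e^{-s/\eta}$, so that $0\le\phi'\le\eta$ on $[0,\infty)$. Apply It\^o's formula to $\phi(Y_j)$ and discard the nonnegative integral against $\dd|\chi_j|_t^2$. The stochastic integral is a martingale, since $\chi_j\in\mathcal S^2$ and $\beta_j\in\MM$. We get
\[
2\E\int_0^Te^{-Y_j/\eta}\ip{\chi_j}{\beta_j}^2\,\dd t\le\eta\,\E\Big[Y_j(T)+\int_0^T\big(2|\chi_j||\alpha_j|+|\beta_j|^2\big)\dd t\Big]\le M\eta .
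\]

Fix $\delta>0$ and $\eta\le\delta^2/2$. On $\{|\chi_j|_t\ge\delta,\ Y_j\le\eta\}$ we have $|\chi_j(t)|^2\ge\delta^2/2$. On this set $|\ip{\chi_j}{\beta_j}|\ge c\delta^2/4$, unless $|\beta_j-C\chi_j|>c\delta/4$. By (\ref{g1}),
\[
\limsup_j\ (\dd t\otimes P)\{|\chi_j|_t\ge\delta,\ Y_j\le\eta\}\le M\eta\,\delta^{-4}.
\]
On the other hand, $Y_j(t)\le2|\chi_j|_T(|\chi_j|_t-|\chi_j(t)|)$, so (\ref{g2}) implies that $|\bar p_{2,j}|Y_j\to0$ in measure. Letting $\eta\to0$, we conclude that $\bar p_{2,j}\mathbf 1_{\{|\chi_j|_t\ge\delta\}}\to0$ in measure.

By a diagonal argument, the same holds with $\delta$ replaced by some $\delta_j\to0$. Put
\[
\tau_j=T\wedge\inf\{t:|\chi_j(t)|\ge\delta_j\},\qquad e_j=\mathbf 1_{(\tau_j,T]} .
\]
Then $e_j\bar p_{2,j}\to0$ in measure. This sequence is bounded in $\MM$, so it tends to $0$ in $L^{3/2}(\dd t\otimes P)$.

\emph{Step 2: $\bar x_j$ is small after $\tau_j$.} The drift of $\bar x_j$ is bounded in $\MM$, and its diffusion coefficient is $C\bar x_j$. Hence
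\begin{equation}\label{g3}
\E|\bar x_j(\tau')-\bar x_j(\tau)|^2\le Mh\quad\text{for stopping times }\tau\le\tau'\le(\tau+h)\wedge T .
\end{equation}
Fix a small $h>0$ and $s\le T-h$. Let $X$ solve $\dd X=AX\,\dd t+CX\,\dd W$ on $[s,s+h]$, with $X(s)=e_j(s)\bar x_j(s)/|\bar x_j(s)|$ and $0/0=0$. Then $X=e_jX$, $\E|X(t)|^3\le M$ and $\E|X(t)-X(s)|^2\le Mh$.

Write $\bar L_jz=u_{2,j}(t)z(t)$. By (\ref{bsde}) and It\^o's formula,
\[
\E\ip{\bar p_{2,j}}{X}(s)-\E\ip{\bar p_{2,j}}{X}(s+h)=\E\int_s^{s+h}\ip{Q_2\bar x_j+u_{2,j}^\top B_1^\top\bar p_{2,j}}{X}\,\dd t .
\]
Integrate over $s\in[0,T-h]$. The terms containing $\bar p_{2,j}$ tend to $0$, by Step 1 and H\"older's inequality. For $t\in[s,s+h]$, (\ref{g3}) gives
\[
\E\ip{Q_2(t)\bar x_j(t)}{X(t)}\ge c\,\E\big[e_j(s)|\bar x_j(s)|\big]-M\sqrt h .
\]
Therefore $\limsup_j\E\int_0^Te_j|\bar x_j|\,\dd s\le M\sqrt h$. As $h$ is arbitrary, $e_j\bar x_j\to0$ in $L^1$.

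Using (\ref{g3}) again,
\[
\E\big[\mathbf 1_{\{\tau_j\le T-h\}}|\bar x_j(\tau_j)|\big]\le h^{-1}\E\int_0^Te_j|\bar x_j|\,\dd t+M\sqrt h .
\]
It follows that $\E[(T-\tau_j)|\bar x_j(\tau_j)|]\to0$. Thus $\I(e_j\bar\xi_j)=e_j(\bar x_j-\bar x_j(\tau_j))\to0$ in $L^1$.

\emph{Step 3: contradiction.} We also have $\I((1-e_j)\kappa_j)=\chi_j(\cdot\wedge\tau_j)\to0$ uniformly. Since $\I$ is bounded and injective, the bounded sequences $e_j\bar\xi_j$ and $(1-e_j)\kappa_j$ tend weakly to $0$ in $\HH$.

The drift part of $\bar\xi_j$ is $A\bar x_j+B_1\bar u_j-\Lambda_2\bar p_{2,j}$. So Steps 1 and 2 and (\ref{g1}) show that $e_j\Lambda_1p_{1,j}\to0$ weakly. Likewise, (\ref{g1}) and the bound $|\chi_j|\le\delta_j$ on $[0,\tau_j]$ show that $(1-e_j)\Lambda_2p_{1,j}\to0$ weakly. Multiplying by $\Lambda_1^{-1}$ and $\Lambda_2^{-1}$ and adding, we find that $p_{1,j}\to0$ weakly.

Pass to a subsequence along which $\bar\xi_j$, $\kappa_j$ and $q_{1,j}$ converge weakly. Let $x,\chi,q$ be the weak limits of $\bar x_j,\chi_j,q_{1,j}$. The processes $x$ and $\chi$ are continuous, with $x(0)=x_0$ and $\chi(0)=0$. In the limit, (\ref{k2}) becomes
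\[
0=(C^\top q+Q_1x-Q_2\chi)\,\dd t-q\,\dd W .
\]
Hence $q=0$ and $Q_1x=Q_2\chi$ a.e. This gives $|x|\le M|\chi|$ a.e., which is impossible near $t=0$.
\end{proof}

\subsection{An explicit solution}

The following constrained game has an optimal strategy that uses the past. Take $n=m_1=m_2=1$, $T=3$, $x_0=1$, $\Gamma_1=\R$, $\Gamma_2=[-1,0]$ and
\begin{gather*}
\dd x=\mathbf 1_{[0,1]}\,v\,\dd t+\mathbf 1_{[2,3]}\,(u\,\dd t+x\,\dd W),\\
\mathcal J_1=\tfrac12\E\Big[\int_1^2x^2\,\dd t+\int_0^3u^2\,\dd t\Big],\qquad
\mathcal J_2=\tfrac12\E\Big[\int_0^3v^2\,\dd t+x(3)^2\Big].
\end{gather*}
Let $\rho$ be one of the structures in (\ref{three}). Set $\mathcal E=Y=1$ on $[0,2]$. On $[2,3]$ let
\[
\dd\mathcal E=\mathcal E\,\dd W,\qquad\dd Y=\rho_t(Y)\,\dd t+Y\,\dd W .
\]
Both processes are positive and independent of $\mathcal F_2$. Define
\[
m(t)=\mathbf 1_{[2,3]}(t)\,\frac{\E[\mathcal E(3)Y(3)\mid\mathcal F_t]}{\mathcal E(t)},\qquad k=1+\E[\mathcal E(3)Y(3)],\qquad\Delta=k^2+\|m\|^2 .
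\]

\begin{proposition}
In this game $V_\rho=1/(2\Delta)$, and $V_{\rm ACL}<V_{\rm ACLM}<V_{\rm AOL}$. Let $\bar x$ be the state for $\bar u=m/\Delta$ and $\bar v=(k/\Delta-1)\mathbf 1_{[0,1]}$. An optimal ACL strategy is
\[
\uu^*(t,z)=\bar u(t)+K\mathbf 1_{[2,3]}(t)\big(z(\tau_t)-\bar x(\tau_t)\big),
\]
where $\tau_t$ is the last maximizer of $Y$ on $[2,t]$. For ACLM take $\tau_t=t$, and for AOL omit the feedback term.
\end{proposition}

\begin{proof}
Take an affine strategy with linear part $L$, best response $v$ and outcome $(x,u)$. Put $r=1-x(1)\in[0,1]$, and write $\|r\|^2=\E r^2$. Let $X$ be the variation of the state in the admissible direction $-v$. Then $0\le X\le r$ on $[0,2]$, and
\[
X(t)=\mathcal E(t)\Big(r+\int_2^t\mathcal E(s)^{-1}L_sX\,\dd s\Big),\qquad t\ge2 .
\]
The process $rY$ solves the same equation with $\rho_s$ in place of $L_s$. For the structures in (\ref{three}), $|z|\le z'$ implies $|L_sz|\le\rho_s(z')$. Picard iteration therefore gives $|X|\le rY$.

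We have $x(3)=\mathcal E(3)\big(1-r+\int_2^3\mathcal E^{-1}u\,\dd t\big)$. The optimality of $v$ and independence yield
\[
\|r\|^2\le\|v\|^2\le\E[x(3)X(3)]\le(k-1)\big(\|r\|-\|r\|^2\big)+\|r\|\,\|m\|\,\|u\| .
\]
It follows, also when $r=0$, that
\[
1\le k(1-\|r\|)+\|m\|\,\|u\|\le k\|1-r\|+\|m\|\,\|u\|\le\sqrt{2\Delta\mathcal J_1}.
\]
By Proposition \ref{aff}, $V_\rho\ge1/(2\Delta)$.

Against $\uu^*$, a variation $h$ of the follower's control changes $x(3)$ by $Y(3)\int_0^1h\,\dd t$. On $[0,1]$ his gradient at $\bar v\in\mathcal V$ is thus
\[
\bar v+\E[\bar x(3)Y(3)]=\frac k\Delta-1+\frac{(k-1)k+\|m\|^2}{\Delta}=0 .
\]
It also vanishes on $(1,3]$. So $\bar v$ is the best response, and the leader's cost is $1/(2\Delta)$.

Finally, $Y(3)$ is strictly larger for ACLM than for AOL. It is strictly larger again for ACL, because $Y$ is almost surely not monotone on $[2,3]$. Hence $\Delta$ increases strictly from one structure to the next.
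\end{proof}

In this example the adjoint process of Theorem \ref{main} can be taken to be $\chi(t)=(t\wedge1)Y(t)/\Delta$. The measure in Corollary \ref{cor} is then the unit mass at $\tau_t$.

\section{Conclusions and remarks}\label{sec4}

Under (A0)--(A3), a single maximum principle covers open-loop, memoryless and full-memory information. The information structure enters the minimized Hamiltonian only through the term $|g|\rho_t(\chi)$. In the LQ games of Theorem \ref{gap}, replacing $|\chi(t)|$ by its running maximum corresponds to a strict gain for the leader.

Three questions are not settled here. (i) We give necessary conditions, and we prove that an optimal strategy exists only in the example. In particular, the solvability of the ACLM Riccati system, left open in \cite{BCS,ZZ}, is not addressed. (ii) At kinks we remove the convex hull in (\ref{inc}) only under (\ref{range}). Convexification is a known obstacle for complementarity constraints in Lebesgue spaces; Harder and Wachsmuth \cite{HW} overcome it for a class of such problems. (iii) A proper constraint on a leader who uses feedback is not covered, because affine strategies are then no longer admissible.

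\appendix

\section{Properties of seminorms and weak limits}

The two lemmas below are versions of classical facts. We prove them in the form needed.

\begin{lemma}\label{hb}
For $\chi\in\mathcal S^2$ and $g\in\MM$ there is $L\in\mathcal L$ with $\ip{g(t)}{L_t\chi}=|g(t)|\rho_t(\chi)$.
\end{lemma}

\begin{proof}
Let $z_0=\chi$, and let $(z_k)_{k\ge1}$ be dense in $\mathcal C$. For fixed $(t,\omega)$ put $r_0=\rho_t$ and
\[
r_{k+1}(z)=\lim_{s\downarrow0}s^{-1}\big(r_k(z_k+sz)-r_k(z_k)\big).
\]
These functionals are sublinear, $-\rho_t\le r_{k+1}\le r_k$, and $r_{k+1}(\pm z_k)=\pm r_k(z_k)$. Their limit $r$ is sublinear and continuous. From $r\le r_{k+1}$ and $r(z_k)+r(-z_k)\ge0$ we get $r(\pm z_k)=\pm r_k(z_k)$. So $r$ is odd, hence linear, and $r(\chi)=\rho_t(\chi)$. By construction, $r(z)$ is progressively measurable for each $z$. Take $L_tz=r(z)g(t)/|g(t)|$, with $L_t=0$ where $g(t)=0$.
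\end{proof}

\begin{lemma}\label{weak}
Let $Y_j\to Y$ weakly in $\MM$. Let $S(t,\omega)$ be the closed convex hull of the cluster points of $Y_j(t,\omega)$. Then $Y\in S$ a.e.
\end{lemma}

\begin{proof}
The multifunction $S$ is measurable. By Fatou's lemma $\liminf_j|Y_j|\in\MM$, so $S$ is nonempty a.e.\ and $\operatorname{dist}(0,S)\in\MM$. Thus $\operatorname{dist}(Y_j,S)$ is bounded in $\MM$. For each $R$, $\operatorname{dist}(Y_j,S)\mathbf 1_{\{|Y_j|\le R\}}\to0$ a.e. By Chebyshev's inequality, $\operatorname{dist}(Y_j,S)\to0$ in measure, and hence in $L^1$. The functional $X\mapsto\E\int_0^T\operatorname{dist}(X,S)\,\dd t$ is convex and continuous. It is therefore weakly lower semicontinuous, and it vanishes at $Y$.
\end{proof}

\section{The proof of Proposition \ref{wp}}\label{appB}

Put $\mathcal T(Z)=\mathcal R(Z,a+Lx,L)$. This is a Lipschitz map on $\HH^2$, and its zeros are the solutions of (\ref{ham}).

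\medskip\noindent(\textbf{Stability and uniqueness}) Take two points of $\HH^2$ and write $\delta\mathcal T=(r_1,r_2)$. We have $\delta u=L\delta x$. By (\ref{B}), $(\delta\mathcal T,\delta Z)$ equals the left side of (A3), so
\begin{equation}\label{b1}
(\delta\mathcal T,\delta Z)\ge c_0\|\delta v^*\|^2 .
\end{equation}
Next, $\delta\xi=\delta\hat\Sigma+r_2$ and $|\delta\hat\Sigma(t)|\le M(|\delta x|_t+|\delta v^*(t)|)$. The inequalities of Doob and Gronwall give
\begin{equation}\label{b2}
\|\delta\xi\|\le M(\|\delta v^*\|+\|r_2\|).
\end{equation}

By (A2), we can write $(\delta f,\delta g)=F\delta y+e$, where $F$ is a bounded progressively measurable matrix and $|e(t)|\le M|\delta x|_t$. Let $\tilde\xi\in\HH$ solve the linear SDE
\[
\tilde\xi=F^\top\binom{\I\tilde\xi}{L\I\tilde\xi}+\delta y .
\]
Then $\|\tilde\xi\|\le M\|\delta y\|$. Test the identity $\delta y+r_1=\B_L(\delta f,\delta g,\delta\nabla\Phi_2)$ against $\tilde\xi$. We obtain
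\[
(\delta y+r_1,\tilde\xi)\le(\delta y,\tilde\xi-\delta y)+M\|\delta\xi\|\,\|\tilde\xi\|,
\]
and therefore
\begin{equation}\label{b3}
\|\delta y\|\le M(\|\delta\xi\|+\|r_1\|).
\end{equation}
From (\ref{b1})--(\ref{b3}) we get $\|\delta Z\|^2\le M(\|\delta\mathcal T\|\,\|\delta Z\|+\|\delta\mathcal T\|^2)$. Hence
\begin{equation}\label{b4}
\|\delta Z\|\le M\|\delta\mathcal T\|,
\end{equation}
with $M$ independent of $(a,L)$.

\medskip\noindent(\textbf{Existence}) For $\varepsilon>0$, the map $Z\mapsto\mathcal T(Z)+\varepsilon Z$ is Lipschitz and, by (\ref{b1}), strongly monotone. So $Z\mapsto Z-s(\mathcal T(Z)+\varepsilon Z)$ is a contraction for small $s>0$. Its fixed point satisfies $\mathcal T(Z_\varepsilon)=-\varepsilon Z_\varepsilon$.

By (\ref{b4}), $\|Z_\varepsilon\|\le M\varepsilon\|Z_\varepsilon\|+M\|\mathcal T(0)\|$. Thus $Z_\varepsilon$ stays bounded and $\mathcal T(Z_\varepsilon)\to0$ as $\varepsilon\to0$. By (\ref{b4}) again, $Z_\varepsilon$ converges, and its limit is a zero of $\mathcal T$. Estimate (\ref{err}) is now a special case of (\ref{b4}). \hfill$\Box$

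\end{document}
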